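# Near-linear size formulations for metric and cut cones in planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a planar graph $G$ with $n$ nodes, the metric cone $\operatorname{MET}(G)$ can be described by $O(n^2)$ triangle inequalities (Nguyen et al. (2017)), and nested dissection lowers this number to $O(n^{3/2})$. We observe that on grids no selection of triangles on the nodes of $G$ does better, and we ask whether another kind of formulation can. We prove that if $G$ is planar, or more generally has no $K_5$ minor, then $\operatorname{MET}(G)$ and the cut cone of $G$ have exact extended formulations with $O(n\log^3 n)$ variables, constraints and nonzero coefficients. The main tool is a formulation of size $O(k^2\log k)$ for the $k^3$ inequalities which bound a $k\times k$ Monge matrix by the min-plus product of two others. We also obtain small formulations for fractional multicommodity flow feasibility in undirected planar networks, when the demand edges preserve planarity or all terminals lie on one face.

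KEY WORDS: planar graph, metric cone, cut cone, extended formulation, Monge matrix, multicommodity flow.

## 1 Introduction

Consider a simple undirected graph $G=(V,E)$ with $n$ nodes and $m$ edges. For $x\in\mathbb R^E$ and $E'\subseteq E$, write $x(E')=\sum_{e\in E'}x_e$. The *metric cone* $\operatorname{MET}(G)$ is the solution set of

$$x_e-x(\Gamma\setminus\{e\})\le 0\quad\text{for every cycle }\Gamma\text{ and every }e\in\Gamma,\tag{1}$$

$$0\le x_e\le 1\quad\text{for every }e\in E.\tag{2}$$

Chordless cycles suffice in (1). We keep the bounds $x_e\le1$ to agree with Nguyen et al. (2017). If $d_x$ is the shortest path distance for the lengths $x$, then (1) says that $x_{uv}\le d_x(u,v)$ for every edge $uv$.

This system is the basic relaxation of graph partitioning (Chopra and Rao (1993)). When $G$ has no $K_5$ minor, removing the upper bounds gives the *cut cone*, generated by the cut vectors $\delta(S)$, $S\subseteq V$ (Seymour (1981a)). Adding the non-homogeneous cycle inequalities of Barahona and Mahjoub (1986) gives the metric polytope, which is not covered by our results.

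An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it. By its *size* we mean the total number of variables, constraints and nonzero coefficients.

Barahona (1993) proved that $\operatorname{MET}(G)$ is a projection of $\operatorname{MET}(K_n)$, which is defined by the bounds and the $O(n^3)$ triangle inequalities $x_{ij}\le x_{il}+x_{jl}$. Nguyen et al. (2017) showed that $O(nm)$ of these are enough; Lancia and Serafini (2011) give another formulation of that order. Nguyen et al. also reached size $O(n)$ for series-parallel graphs, and asked which other planar graphs allow linear size.

For arbitrary planar graphs, the best exact bound known to us is $O(n^{3/2})$. It follows from Barahona's theorem by taking the triangles of the chordal completion given by nested dissection (Lipton et al. (1979)). Separators lead to the same exponent for spanning tree polytopes in proper minor-closed classes (Aprile et al. (2021)), although planar duality gives linear size for that polytope (Williams (2002)). For the metric cone, Proposition 2 below shows that selecting triangles cannot improve on $n^{3/2}$.

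This leads to the question studied here: *can the triangle inequalities of a planar graph be enforced in bulk, with far fewer constraints than there are necessary triangles?* We show that they can. Size $O(n\log^3n)$ suffices for every planar graph, which is optimal up to the logarithmic factor for connected graphs.

Distances along a face have the Monge property, a standard tool in planar shortest path algorithms since Fakcharoenphol and Rao (2006). Such algorithms, like the quadratic time Monge product that follows from Aggarwal et al. (1987), decide which entries to inspect by comparing values. A formulation must be fixed before any value is known. Section 2 gives a formulation of nearly quadratic size for the Monge product, in which distant blocks of the matrices share their constraints. Section 3 uses it to glue two planar pieces along a path, which shortest paths may cross many times. Section 4 assembles the pieces and treats graphs without a $K_5$ minor and multicommodity flows. Section 5 lists some open questions.

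## 2 An $O(k^2\log k)$ size formulation for the product of two Monge matrices

Let $[k]=\{0,\dots,k-1\}$. The *mixed differences* of a matrix $A$ are

$$\Delta A(i,j)=A(i+1,j+1)-A(i+1,j)-A(i,j+1)+A(i,j).$$

We say that $A$ *has sign* $\sigma\in\{+1,-1\}$ if $\sigma\Delta A\ge0$. Matrices of sign $-1$ are the Monge matrices, and those of sign $+1$ are called *supermodular*. Reversing the order of the rows, or of the columns, changes the sign. The min-plus product is $(A\otimes B)(a,c)=\min_b\,(A(a,b)+B(b,c))$.

If $A$ and $B$ have signs $\sigma$ and $\tau$, then $A\otimes B$ has sign $-\sigma\tau$. This is well known (see Tiskin (2015)), and also follows from Lemma 1. The aim of this section is the following theorem.

**Theorem 1.** *Fix signs $\sigma,\tau$ and compatible matrix dimensions, all at most $k$, where $k\ge2$. The cone of triples $(A,B,P)$ of signs $\sigma,\tau,-\sigma\tau$ with $P\le A\otimes B$ has an extended formulation of size $O(k^2\log k)$.*

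By reversing orders, we may assume that $\sigma=\tau=+1$. By repeating last rows and columns, we may assume that all three matrices are $k\times k$, with $k$ a power of two. Put $C(c,a)=-P(a,c)$. We must then express, for supermodular $A,B,C$, that the function

$$F(a,b,c)=A(a,b)+B(b,c)+C(c,a)\tag{3}$$

is nonnegative on $[k]^3$. We first describe all such functions.

**Lemma 1.** *Let $A,B$ be supermodular and let $C(c,a)=-(A\otimes B)(a,c)$, so that $F\ge0$. For all $i,l\in[k-1]$ there are $b^-\le b^+$ such that*

$$\Delta C(l,i)\ \ge\ F(i,b^+,l)+F(i+1,b^-,l+1)+\sum_{b^-\le j<b^+}\min\{\Delta A(i,j),\Delta B(j,l)\}.\tag{4}$$

*In particular, $C$ is supermodular.*

**Proof:** Choose $b,b'$ with $F(i,b,l+1)=F(i+1,b',l)=0$. Subtract these two zero values from the left-hand sides below and expand by (3). This gives

$$F(i,b,l)+F(i+1,b',l+1)=\Delta C(l,i)-\sum_{b'\le j<b}\Delta B(j,l)\quad\text{if }b\ge b',$$

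$$F(i,b',l)+F(i+1,b,l+1)=\Delta C(l,i)-\sum_{b\le j<b'}\Delta A(i,j)\quad\text{if }b\le b'.$$

Take $b^-=\min\{b,b'\}$ and $b^+=\max\{b,b'\}$. ∎

A function on a product of three intervals is *pairwise* if it has the form (3) for some matrices $A,B,C$. It is *elementary* if these matrices can be chosen entrywise nonnegative. No supermodularity is required in these two definitions.

For $q\in(\mathbb Z+\frac12)^3$ and $p\in\mathbb Z^3$, let $M_q(p)=1$ if the three coordinates of $p-q$ have the same sign, and let $M_q(p)=0$ otherwise. With brackets denoting indicators,

$$M_q(a,b,c)=1-[a<q_1][b>q_2]-[b<q_2][c>q_3]-[c<q_3][a>q_1].\tag{5}$$

Thus $M_q$ is pairwise and $1-M_q$ is elementary. If $q=(i+\frac12,j+\frac12,l+\frac12)$, the only nonzero mixed differences in (5) are $\Delta A(i,j)=\Delta B(j,l)=\Delta C(l,i)=1$.

The next lemma can be seen as a weighted relative of the description of unit-Monge products by braids in Tiskin (2015).

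**Lemma 2.** *If $A,B,C$ are supermodular and $F\ge0$, then $F$ is the sum of an elementary function and a nonnegative combination of functions $M_q$ with $0<q_1,q_2,q_3<k-1$.*

**Proof:** Subtract $\min_bF(a,b,c)$ from $C(c,a)$. This removes an elementary function from $F$ and keeps $F\ge0$. By Lemma 1, $C$ remains supermodular. Do the same for $A$ and then for $B$, using the cyclic symmetry of (3). No zero of $F$ is lost, so we may assume that

$$F\text{ has a zero on every axis-parallel line of }[k]^3.\tag{6}$$

Under (6), we use induction on the total number of nonzero values of $F,\Delta A,\Delta B,\Delta C$. If all mixed differences vanish, then $F$ is a sum of three functions of one variable, and (6) forces $F=0$. Otherwise, by symmetry, let $\Delta A(i,j)>0$. Write

$$F(a,j+1,c)-F(a,j,c)=g(a)+h(c),$$

where $g(a)=A(a,j+1)-A(a,j)$ and $h(c)=B(j+1,c)-B(j,c)$. Both functions are nondecreasing, and $g(i)<g(i+1)$.

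A zero on the line $(i,j,\cdot)$ gives a value $c$ with $g(i)+h(c)\ge0$. A zero on the line $(i+1,j+1,\cdot)$ gives a value $c$ with $g(i)+h(c)<g(i+1)+h(c)\le0$. Hence there is $l\in[k-1]$ such that

$$g(i)+h(l)<0\le g(i)+h(l+1)<g(i+1)+h(l+1).$$

It follows that $\Delta B(j,l)>0$, and that

$$F(a,j,c)>0\ \text{ for }a\le i,\ c\le l,\qquad F(a,j+1,c)>0\ \text{ for }a>i,\ c>l.\tag{7}$$

Let $q=(i+\frac12,j+\frac12,l+\frac12)$. We claim that $F>0$ wherever $M_q=1$. There are two cases.

- Let $a\le i$, $b\le j$, $c\le l$. Choose $c'$ with $F(a,j,c')=0$. By (7), $c'>l$. Supermodularity of $B$ gives $F(a,b,c)+F(a,j,c')\ge F(a,j,c)+F(a,b,c')>0$.
- Let $a>i$, $b>j$, $c>l$. Choose $c'$ with $F(a,j+1,c')=0$. By (7), $c'\le l$, and so $F(a,b,c)+F(a,j+1,c')\ge F(a,j+1,c)+F(a,b,c')>0$.

This proves the claim. Moreover, $\Delta C(l,i)>0$. Indeed, Lemma 1 applies because of (6). The first term on the right of (4) is positive if $b^+\le j$, the second is positive if $b^->j$, and otherwise the sum is positive.

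Let $\varepsilon>0$ be the least of $\Delta A(i,j)$, $\Delta B(j,l)$, $\Delta C(l,i)$ and the values of $F$ on the support of $M_q$. Then $F-\varepsilon M_q$ satisfies the hypotheses and (6), and its count of nonzero values is smaller. ∎

**Proof of Theorem 1:** Write $\mathbf 1=(1,1,1)$. For $s=1,2,4,\dots,k$, partition $[k]^3$ into *$s$-cubes* according to the vector $\lfloor p/s\rfloor$. Put $F_k=F$. We require the existence of functions $F_1,F_2,F_4,\dots,F_{k/2}$ on $[k]^3$ such that, for every $s<k$:

- (a) $F_s$ is pairwise on each $s$-cube, and $F_s(p+2s\mathbf 1)=F_s(p)$ whenever both points are in $[k]^3$;
- (b) $F_{2s}-F_s$ is elementary on each $s$-cube;
- (c) $F_1\ge0$.

These conditions imply $F\ge F_{k/2}\ge\dots\ge F_1\ge0$.

*Size.* Up to translation by multiples of $ts\mathbf 1$, the cube with index $(i_1,i_2,i_3)$ is determined by $i_1-i_3$, $i_2-i_3$ and $i_3\bmod t$. For $t\in\{2,4\}$ there are therefore $O((k/s)^2)$ classes of $s$-cubes. We express (a) by using three $s\times s$ matrices of variables for each class with $t=2$. Condition (c) then takes $O(k^2)$ inequalities, and (b) needs to be imposed on only one cube in each class with $t=4$.

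On such a cube, $F_{2s}-F_s$ is represented by matrices $A',B',C'$ whose entries are differences of two variables. The representations (3) of the zero function are exactly those of the form $u(a)-v(b)$, $v(b)-w(c)$, $w(c)-u(a)$. So (b) amounts to the existence of vectors $u,v,w$ with

$$A'(a,b)\ge u(a)-v(b),\qquad B'(b,c)\ge v(b)-w(c),\qquad C'(c,a)\ge w(c)-u(a).$$

This has size $O(s^2)$. Each value of $s$ thus contributes $O(k^2)$, as do the inequalities $\Delta A,\Delta B,\Delta C\ge0$. The total is $O(k^2\log k)$.

*Feasibility.* The functions $F$ for which (a)–(c) can be met form a convex cone. It contains the elementary functions, for which we take $F_s=0$ for $s<k$. By Lemma 2, it remains to treat $F=M_q$ with $0<q_1,q_2,q_3<k-1$.

On an $s$-cube, the vector $\xi=\lfloor p/s\rfloor-\lfloor q/s\rfloor$ is constant. Call the cube *near* if $\max\xi-\min\xi\le1$, and *far* otherwise. Define

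$$F_s=\min_{\mu\in2\mathbb Z}M_{q+\mu s\mathbf 1}\ \text{ on near cubes},\qquad F_s=0\ \text{ on far cubes}.$$

For every integer $\mu$ and every coordinate $t$,

$$\xi_t\ne\mu\ \Longrightarrow\ p_t-q_t-\mu s\text{ has the sign of }\xi_t-\mu\text{ throughout the cube}.\tag{8}$$

Hence $M_{q+\mu s\mathbf 1}$ is identically $1$ on the cube unless $\min\xi\le\mu\le\max\xi$. On a near cube, at most one even $\mu$ is in this range. So on every cube $F_s$ is $0$, $1$ or a single function $M_{q+\mu s\mathbf 1}$, and is pairwise. Translation by $2s\mathbf 1$ preserves both nearness and the minimum. Thus (a) and (c) hold. For $s=k$ we have $\xi=0$, and the definition gives $F_k=M_q$, as required.

To check (b), fix an $s$-cube with $s<k$.

- Suppose it is near. The vector $\xi'$ of the $2s$-cube containing it satisfies $|\xi_t-2\xi'_t|\le1$ for each $t$. Hence $2(\max\xi'-\min\xi')\le3$, and the larger cube is near too. So $F_{2s}$ is given by the same minimum as $F_s$, restricted to $\mu\in4\mathbb Z$. On our cube, $F_{2s}-F_s$ is then $0$ or $1-M_{q+\mu s\mathbf 1}$ for one $\mu$. It is elementary by (5).
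- Suppose it is far. Then $F_{2s}-F_s=F_{2s}$ is $0$, $1$ or $M_{q+\mu s\mathbf 1}$ for one integer $\mu$. In the last case, $\xi_t\ne\mu$ for some $t$, because the coordinates of $\xi$ are not all equal. By (8), the function does not depend on $p_t$ on the cube. A nonnegative function of two coordinates is elementary. ∎

**Remark 1.** Let $A,B,C$ have prescribed signs and dimensions at most $k$, and let $P$ be arbitrary. Then $P\le A\otimes B\otimes C$ also has a formulation of size $O(k^2\log k)$. Introduce $P_1,P_2$ with the signs of $A\otimes B$ and $A\otimes B\otimes C$, and impose $P_1\le A\otimes B$, $P_2\le P_1\otimes C$ and $P\le P_2$. This is exact because $\otimes$ is monotone.

## 3 An $O(k^2\log^2k)$ size formulation for gluing two circular metrics

A symmetric matrix $D$ with zero diagonal, indexed by cyclically ordered points $1,\dots,k$, is a *circular metric* (or Kalmanson metric) if $\Delta D(i,j)\ge0$ for all $1\le i<j\le k$, with indices taken modulo $k$. This is a linear system of size $O(k^2)$. It implies that the submatrix $D[I,J]$ is supermodular for any two disjoint intervals $I,J$. Distinct points may be at distance zero. We use the following known characterization.

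**Theorem 2** (Hurkens et al. (1988), Chepoi and Fichet (1998); see also Chang and Ophelders (2020)). *The following are equivalent:*

1. *$D$ is circular;*
2. *$D$ is a nonnegative combination of cut metrics $\delta(S)$, where each $S$ is an interval of the cyclic order;*
3. *$D$ gives the distances in a connected graph with nonnegative lengths, drawn without crossings in a closed disk, between nodes lying on the boundary in the given order.*

Let $D_1$ be circular on $(z_0,\dots,z_r,X)$ and let $D_2$ be circular on $(z_r,\dots,z_0,Y)$. Here $r\ge1$, and $X,Y$ are disjoint, possibly empty, sequences of further points. Take the union of the two complete graphs with lengths $D_1$ and $D_2$. Let $\operatorname{glue}(D_1,D_2)$ be its distance matrix on $(z_r,X,z_0,Y)$.

**Proposition 1.** *Let $k=r+1+|X|+|Y|$. The cone of triples of circular metrics $(D_1,D_2,N)$ with $N\le\operatorname{glue}(D_1,D_2)$ has an extended formulation of size $O(k^2\log^2k)$.*

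We reduce gluing to products, much as Strassen (1969) reduces inversion to multiplication. The difficulty is to keep every intermediate metric circular. Two lemmas are needed.

**Lemma 3.** *Let $R,W$ be ordered sets with at most $k$ elements, where $k\ge2$. Consider the triples $(N,A,L)$ with $N$ circular on $R$, $L$ circular on $W$ and $A$ supermodular on $R\times W$, such that*

$$N(a,b)\le A(a,u)+L(u,v)+A(b,v)\quad\text{for all }a,b\in R,\ u,v\in W.\tag{9}$$

*They form a cone with an extended formulation of size $O(k^2\log^2k)$.*

**Proof:** We may take $k$ to be a power of two. For $s=1,2,4,\dots,k$, divide $R$ and $W$ into consecutive blocks of $s$ elements, the last block possibly being shorter. For $s\ge2$, consider blocks $I\subseteq R$ and $J\subseteq W$. Let $I_1,I_2$ and $J_1,J_2$ be their blocks at scale $s/2$. Impose

$$N[I,I]\le A[I,J_1]\otimes L[J_1,J_2]\otimes A[I,J_2]^{\mathsf T},$$

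$$-L[J,J]\le A[I_1,J]^{\mathsf T}\otimes(-N[I_1,I_2])\otimes A[I_2,J],$$

omitting any condition that involves an empty block. Also impose $A\ge0$, which is the case $a=b$, $u=v$ of (9).

Each of these conditions is a family of instances of (9). Conversely, given $a,b,u,v$, take the least $s$ for which $a,b$ share a block and $u,v$ share a block. If $s=1$, then (9) follows from $A\ge0$. Otherwise one of the two pairs is separated at scale $s/2$. After possibly exchanging $(a,u)$ with $(b,v)$, the instance belongs to one of the two displayed conditions.

Every factor has a prescribed sign. By Remark 1, scale $s$ costs $O((k/s)^2s^2\log s)$. Summing over $s$ gives the bound. ∎

Now let $D$ be circular on $(W,R)$, where $W=(1,\dots,2r)$ and $|R|=k\ge2$. To the complete graph with lengths $D$, add edges of length zero joining $i$ to $2r+1-i$, for $i=1,\dots,r$. Let $\operatorname{zip}(D)$ be the resulting distance matrix on $R$.

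The map $\operatorname{zip}$ is monotone. Its value is circular by Theorem 2, since the new edges can be drawn as nested arcs outside the disk, leaving $R$ on the outer boundary. Let $Z(r,k)$ be the cone of pairs of circular metrics $(D,N)$ with $N\le\operatorname{zip}(D)$. Let $\zeta(r,k)$ be the least size of an extended formulation of it by homogeneous constraints.

**Lemma 4.** $\zeta(r,k)=O((r+k)^2\log^2(r+k))$.

**Proof:** We first show that $R$ can be replaced by a set of $2r$ points:

$$\zeta(r,k)\le\zeta(r,2r)+O((r+k)^2\log^2(r+k)).\tag{10}$$

Write $D=\sum_S\lambda_S\delta(S)$ with $\lambda\ge0$, using intervals $S$ that avoid the point $1$. Call $S$ *inner* if $S\subseteq\{2,\dots,2r-1\}$. For any other $S$, the set $S\cap W$ is a final segment of $W$, possibly empty.

Let $\kappa(u)$ be the total weight of the inner intervals containing $u\in W$. Let $D'$ be the sum of the terms $\lambda_S\delta(S)$ with $S$ not inner. Let $\rho$ and $A$ be the restrictions of $D'$ to $W\times W$ and $R\times W$. Checking each cut separately gives $D'=D$ on $R\times R$, and

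$$\begin{aligned}
\kappa(u)&=\tfrac12\big(D(1,u)+D(u,2r)-D(1,2r)\big),\\
A(a,u)&=D(a,u)-\kappa(u),\\
\rho(u,v)&=D(1,v)-\kappa(v)-D(1,u)+\kappa(u)\qquad(u\le v).
\end{aligned}$$

Each of these is a linear form in a bounded number of entries of $D$. The matrix $A$ is supermodular, since it has the same mixed differences as $D[R,W]$.

Take copies $\bar u$ of the points $u\in W$. On the cyclic order $(1,\dots,2r,\overline{2r},\dots,\bar1)$, define

$$D^\circ(u,v)=D(u,v),\qquad D^\circ(u,\bar v)=\kappa(u)+\rho(u,v),\qquad D^\circ(\bar u,\bar v)=\rho(u,v).$$

This metric is circular. It is obtained by keeping the inner intervals, and replacing every other $S$ by the interval formed by $S\cap W$ and its copy. Let $L^\circ=\operatorname{zip}(D^\circ)$. We claim that, for $a,b\in R$,

$$\operatorname{zip}(D)(a,b)=\min\Big\{D(a,b),\ \min_{u,v\in W}\big(A(a,u)+L^\circ(\bar u,\bar v)+A(b,v)\big)\Big\}.\tag{11}$$

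Let $Q$ be the distance matrix of the complete graph on $W$ with lengths $D$, together with the added zero edges. In any path, a stretch that uses no added edge can be replaced by a single edge, by the triangle inequality. Hence

$$\operatorname{zip}(D)(a,b)=\min\Big\{D(a,b),\ \min_{u',v'\in W}\big(D(a,u')+Q(u',v')+D(b,v')\big)\Big\},\tag{12}$$

$$L^\circ(\bar u,\bar v)=\min\Big\{\rho(u,v),\ \min_{u',v'\in W}\big(\rho(u,u')+\kappa(u')+Q(u',v')+\kappa(v')+\rho(v,v')\big)\Big\}.\tag{13}$$

The triangle inequality for $D'$ gives

$$A(a,u)+\rho(u,v)+A(b,v)\ge D(a,b),\qquad\min_u\big(A(a,u)+\rho(u,u')\big)+\kappa(u')=D(a,u').$$

Substituting (13) into the right-hand side of (11) therefore yields the right-hand side of (12). This proves the claim.

By (11), a pair of circular metrics $(D,N)$ is in $Z(r,k)$ exactly when $N\le D[R,R]$ and there is $L$ such that $(D^\circ,L)\in Z(r,2r)$ and (9) holds. In (9) we identify $\bar u$ with $u$; reversing a cyclic order preserves circularity. Lemma 3 now gives (10).

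Next, let $r\ge2$, $r_1=\lfloor r/2\rfloor$ and $r_2=r-r_1$. We can compute $\operatorname{zip}(D)$ in two steps. First zip the middle $2r_1$ points of $W$. Then zip the other $2r_2$ points, which have become consecutive. The intermediate metric is circular and $\operatorname{zip}$ is monotone, so the two formulations can be composed. With (10), we obtain

$$\zeta(r,2r)\le\zeta(r_1,2r+2r_2)+\zeta(r_2,2r)\le\zeta(r_1,2r_1)+\zeta(r_2,2r_2)+O(r^2\log^2r).$$

As $\zeta(1,2)$ is a constant, $\zeta(r,2r)=O(r^2\log^2(2r))$. One more application of (10) completes the proof. ∎

**Proof of Proposition 1:** In $D_2$, rename $z_1,\dots,z_r$ as $z_1',\dots,z_r'$. In $D_1$, add a duplicate $z_r^*$ of $z_r$. Join the two metrics at $z_0$, by putting $D(a,b)=D_1(a,z_0)+D_2(z_0,b)$ for $a$ on the first side and $b$ on the second. Order the points cyclically as

$$z_r',\dots,z_1',\ z_1,\dots,z_r,\ z_r^*,\ X,\ z_0,\ Y.$$

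Decompose $D_1$ and $D_2$ using intervals that avoid $z_0$. These remain intervals in the new order, and the sum of the two decompositions is $D$. Thus $D$ is circular. Zipping its first $2r$ points gives $\operatorname{glue}(D_1,D_2)$, so Lemma 4 applies. ∎

## 4 Near-linear size formulations for $\operatorname{MET}(G)$ in planar graphs

We first consider a 2-connected simple plane graph $G$ with $n\ge4$ nodes, whose outer face has length $k$ and whose other faces are triangles. Let $\Pi$ be the set of pairs of nodes lying on a common face, and let

$$\operatorname{DIST}(G)=\{(x,y)\in\mathbb R^E\times\mathbb R^\Pi:\ x\ge0,\ \ y_{uv}\le d_x(u,v)\text{ for all }uv\in\Pi\}.$$

**Theorem 3.** *For such a graph $G$, the cone $\operatorname{DIST}(G)$ has an extended formulation by homogeneous constraints of size $O((k^2+n\log n)\log^2n)$.*

Let $H$ be the dual graph of $G$. Call a set $U$ of faces a *disk* if $U$ and its complement are nonempty and connected in $H$. By planar duality, its boundary $\partial U$ is then a cycle of $G$. We need to build $G$ by gluing disks with short boundaries.

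We use the cycle separator theorem of Miller (1986) in the following form. Take a 2-connected plane graph with $N$ nodes and faces of bounded length. Give its faces nonnegative weights, none exceeding two thirds of the total. Then some cycle of length $O(\sqrt N)$ has at most two thirds of the weight on each side.

**Lemma 5.** *Let $R$ be a connected planar graph with at least two nodes and maximum degree at most 3. Give its nodes weights in $[0,3]$, with total $\omega$. Then its nodes can be partitioned into two nonempty connected sets, each of weight at most $2\omega/3+3$, with $O(\sqrt{|R|})$ edges between them.*

**Proof:** If $\omega\le9$, split off a leaf of a spanning tree. If some bridge has weight at most $2\omega/3$ on each side, cut it. Otherwise, direct every bridge toward its heavier side. Some 2-edge-connected component $K$ has no outgoing bridge. Every part hanging from $K$ by a bridge then has weight less than $\omega/3$.

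If $K$ is a single node, split off its heaviest hanging part, which has weight at least $(\omega-3)/3$.

Otherwise, the degree bound implies that $K$ is 2-connected and that each of its nodes meets at most one bridge. Move the weight of each hanging part to its node of attachment. Every weight is now less than $\omega/3+3\le2\omega/3$. Apply Miller's theorem to the dual of $K$ with every edge subdivided once; its faces have length at most 6. The resulting cycle splits $K$ into two connected sets. Assign each hanging part to the set containing its node of attachment. ∎

The next lemma builds a bond carving of $H$ in the sense of Seymour and Thomas (1994). Alternating between three balance criteria is a standard device; see Klein et al. (2013).

**Lemma 6.** *There is a tree $T$ whose leaves are the faces of $G$ and whose other nodes have degree 3, with the following properties. Every edge $e$ of $T$ splits the faces into two disks, and their common boundaries $\Gamma_e$ satisfy $\sum_e|\Gamma_e|^2=O(k^2+n\log n)$.*

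**Proof:** For a connected set $R$ of inner faces, call the components of $H-R$ its *holes*. Let $t(R)$ be their number, and let $b(R)$ be the number of edges of $H$ leaving $R$. The set $R_0$ of all inner faces is connected, with $t(R_0)=1$ and $b(R_0)=k$.

Starting from $R_0$, split sets recursively by Lemma 5 until only single faces remain. According to the depth modulo 3, the weight of a face in $R$ is:

- (i) one;
- (ii) the number of its edges in $H$ that leave $R$;
- (iii) the number of holes assigned to it, where each hole is assigned to one adjacent face of $R$.

By (i), the depth is $O(\log n)$. Suppose that $R$ is split into $R_1,R_2$, with $s(R)=O(\sqrt{|R|})$ edges between them. The holes of $R_1$ are the holes of $R$ not adjacent to $R_2$, and one more hole, formed by $R_2$ and the holes adjacent to it. The same holds with $R_1$ and $R_2$ exchanged. So $t(R_i)\le t(R)+1$ at every step, and $t(R_i)\le2t(R)/3+4$ at steps of type (iii). Hence $t(R)=O(1)$ throughout.

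We also have $b(R_i)=b_i+s(R)$, where $b_1+b_2=b(R)$. At steps of type (ii), $b_i\le2b(R)/3+3$, and therefore $(b_1^2+b_2^2)^{1/2}\le\frac{\sqrt5}{3}b(R)+O(1)$. Let $\beta_d^2$ be the sum of $b(R)^2$ over the sets at depth $d$. These sets are disjoint, so the Euclidean triangle inequality gives

$$\beta_{d+1}\le\beta_d+O(\sqrt n)\ \text{ at every step},\qquad\beta_{d+1}\le\tfrac{\sqrt5}{3}\beta_d+O(\sqrt n)\ \text{ at steps of type (ii)}.$$

Thus $\beta_d=O(\theta^dk+\sqrt n)$ for a constant $\theta<1$. Summing over all sets that are split,

$$\sum_R\big(b(R)+s(R)\big)^2=O(k^2+n\log n).\tag{14}$$

We now build trees $T_R$ whose leaves are the faces of $R$ and the holes of $R$, and whose edges split the faces of $G$ into two disks. A single face has one hole, and its tree is one edge.

If $R$ is split, delete from $T_{R_1}$ the leaf containing $R_2$, and from $T_{R_2}$ the leaf containing $R_1$. Fuse the two loose edges into one. Let $Q_1,\dots,Q_t$ be the holes of $R$ adjacent to both $R_1$ and $R_2$. Subdivide the fused edge by $t$ nodes, and attach $Q_1,\dots,Q_t$ to them as leaves, in this order.

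The old edges define the same partitions of the faces as before. An edge of the new path has on one side $R_1$, the holes adjacent only to $R_1$, and $Q_1,\dots,Q_j$ for some $j\ge0$. The other side consists of $R_2$ and holes adjacent to $R_2$. Both sides are connected. Each $Q_j$ and its complement are connected as well.

Distinct holes are not adjacent, so each of the $2t+1=O(1)$ new edges has a boundary of length at most $b(R)+s(R)$. The only hole of $R_0$ is the outer face. By (14), $T=T_{R_0}$ has the required properties. ∎

**Proof of Theorem 3:** We keep track of distances on both sides of each cycle, as is done algorithmically in Borradaile et al. (2015). For each edge of $T$ and each of its two disks $U$, introduce a matrix of variables $D_U$, constrained to be circular on the nodes of $\partial U$. Let $G_U$ be the subgraph formed by the edges of the faces in $U$. Let $d_U$ be its distance matrix on $\partial U$ for the lengths $x\ge0$. By Theorem 2, $d_U$ is circular.

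If $U$ is not a single face, the next node of $T$ splits it into two disks $U_1,U_2$. The plane graph $\partial U_1\cup\partial U_2$ has exactly three faces, corresponding to $U_1$, $U_2$ and the complement of $U$. Each is bounded by a cycle, so this graph is 2-connected. By Euler's formula, it consists of three internally disjoint paths with common ends. Therefore $G_{U_1}$ and $G_{U_2}$ meet in exactly one of these paths, and

$$d_U=\operatorname{glue}(d_{U_1},d_{U_2}).\tag{15}$$

Let $f^c$ denote the set of all faces other than $f$. Besides $x\ge0$, impose

$$\begin{aligned}
D_{\{f\}}(u,v)&\le x_{uv}&&\text{for every face }f\text{ and every edge }uv\text{ of }f,\\
D_U&\le\operatorname{glue}(D_{U_1},D_{U_2})&&\text{for every }U\text{ that is not a single face},\\
y_{uv}&\le D_{f^c}(u,v)&&\text{for every face }f\text{ and all distinct nodes }u,v\text{ of }f.
\end{aligned}$$

If $(x,y)\in\operatorname{DIST}(G)$, then $D_U=d_U$ satisfies these conditions, by (15) and the fact that $G_{f^c}=G$.

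Conversely, every solution has $D_U\le d_U$. For a single face this follows from the triangle inequality for $D_U$. In general it follows by induction on $|U|$, using (15) and the monotonicity of $\operatorname{glue}$. Hence $y_{uv}\le d_x(u,v)$ for all $uv\in\Pi$.

Each edge of $T$ takes part in a bounded number of gluing conditions. By Proposition 1 and Lemma 6, the total size is $O(\sum_e|\Gamma_e|^2\log^2n)=O((k^2+n\log n)\log^2n)$. All the constraints used are homogeneous. ∎

We can now prove the main result.

**Theorem 4.** *If $G$ is planar, or more generally has no $K_5$ minor, then $\operatorname{MET}(G)$ and the cut cone of $G$ have extended formulations of size $O(n\log^3n)$.*

**Proof:** Assume $n\ge4$. If $G'$ is obtained from $G$ by adding edges, then $\operatorname{MET}(G)$ is a projection of $\operatorname{MET}(G')$, because both are coordinate projections of $\operatorname{MET}(K_n)$. A planar $G$ may thus be assumed to be a triangulation. Then $k=3$, $\Pi=E$ and

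$$\operatorname{MET}(G)=\{x:\ x\le1,\ (x,x)\in\operatorname{DIST}(G)\}.$$

Theorem 3 gives the bound.

In the general case, we may assume that $G$ is edge-maximal without a $K_5$ minor. By Wagner (1937), it can be built from plane triangulations and copies of one graph on eight nodes, each new piece meeting the union of the earlier ones in an edge or a triangle. We may assume that each piece brings a new node, so the pieces have at most $4n$ nodes in total. A chordless cycle lies within one piece. Hence $x\in\operatorname{MET}(G)$ exactly when its restriction to each piece is in the metric cone of that piece, and we combine the formulations of the pieces.

Finally, the bounds $x_e\le1$ are the only non-homogeneous constraints. Removing them gives a formulation of the cone generated by $\operatorname{MET}(G)$. By Seymour (1981a), this is the cut cone. ∎

Theorem 3 also applies to the two classical planar multicommodity flow settings, those of Seymour (1981b) and of Okamura and Seymour (1981).

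**Corollary 1.** *Fix an undirected supply graph on $n$ nodes and a set of demand edges. Consider the cone of capacities $c\ge0$ and demands $h\ge0$ for which a fractional multicommodity flow exists. It has an extended formulation of size*

1. *$O(n\log^3n)$, if the supply and demand edges together form a planar graph;*
2. *$O((k^2+n\log n)\log^2n)$, if the supply graph is plane and all demands are between $k$ terminals on one face.*

**Proof:** In the first case, complete the union of the two graphs to a triangulation. In the second, make the given face the outer face. Enclose the graph in a cycle of length $2k$ that passes alternately through the terminals and $k$ new nodes, and triangulate its interior. In both cases, all added capacities and demands are fixed at zero. We obtain a graph $G$ as in Theorem 3, with all demands in $\Pi$.

By Iri (1971) and Onaga and Kakusho (1971), a flow exists if and only if $c^{\mathsf T}x\ge\sum h_{uv}d_x(u,v)$ for all $x\ge0$. As $h\ge0$, this says that $c^{\mathsf T}x-h^{\mathsf T}y\ge0$ on $\operatorname{DIST}(G)$. Write the formulation of Theorem 3 as $Px+Qy+Rz\ge0$. By Farkas' lemma, the condition holds exactly when some $\mu\ge0$ satisfies $P^{\mathsf T}\mu=c$, $Q^{\mathsf T}\mu=-h$ and $R^{\mathsf T}\mu=0$. This system has the same order of size. ∎

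We end by showing that Theorem 4 cannot be obtained by selecting triangles of $K_n$.

**Proposition 2.** *Let $G$ be the $2k\times2k$ grid, and let $\mathcal T'$ be a set of triples of its nodes. Suppose that the homogeneous triangle inequalities on $\mathcal T'$, with the bounds $0\le x\le1$ on the edges of $K_n$, form an extended formulation of $\operatorname{MET}(G)$. Then $|\mathcal T'|\ge k^3/6=n^{3/2}/48$.*

**Proof:** Divide the nodes of a cycle $\Gamma$ into three nonempty arcs $V_1,V_2,V_3$. We claim that some triple in $\mathcal T'$ meets all three arcs.

Let $e$ be the edge of $\Gamma$ between $V_3$ and $V_1$, and let $\varphi(x)=x(\Gamma\setminus\{e\})-x_e$. This form is nonnegative on the formulation and vanishes at the feasible point $0$. By duality, it is a nonnegative combination of forms $x_{ij}$ and of forms $x_{il}+x_{jl}-x_{ij}$ with $\{i,j,l\}\in\mathcal T'$. Since $\varphi(\delta(V_2))=2$, some form $\psi$ used in the combination is positive at $\delta(V_2)$.

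Call a node set $S$ *tight* if its intersection with $\Gamma$ is $\emptyset$, $V_1$ or $V_3$. Then $\varphi(\delta(S))=0$, and so $\psi(\delta(S))=0$. Tight sets avoid $V_2$, and every node outside $V_2$ belongs to one. This excludes $\psi=x_{ij}$.

So $\psi=x_{il}+x_{jl}-x_{ij}$, which is positive at a cut exactly when the cut separates $l$ from both $i$ and $j$. If $l\notin V_2$, then $i,j\in V_2$, and a tight set containing $l$ gives a contradiction. Thus $l\in V_2$ and $i,j\notin V_2$. If $\{i,j\}$ missed $V_3$, the tight set $V_1\cup\{i,j\}$ would give a contradiction. Likewise $\{i,j\}$ meets $V_1$. This proves the claim.

For $1\le a,b\le k<c\le2k$, take the rectangle bounded by rows $a,c$ and columns $b,c$. Let $V_1$ be its side in column $b$, let $V_2$ be the rest of its side in row $a$, and let $V_3$ be the remainder. A node of $V_1$ determines $b$, a node of $V_2$ determines $a$, and the larger coordinate of a node of $V_3$ is $c$. So each triple serves at most six of these $k^3$ rectangles. ∎

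## 5 Conclusions

Selecting triangles on the nodes of a planar graph describes its metric cone with $\Theta(n^{3/2})$ inequalities in the worst case. We have shown that general extended formulations reach size $O(n\log^3n)$ without any loss of exactness. The saving comes from Theorem 1, where all cubes of one size along a diagonal line use a bounded number of shared subsystems. The constants have not been optimized, and we make no claim about practical performance.

Each of Sections 2, 3 and 4 contributes one logarithmic factor. We do not know whether any of them is necessary, so linear size for the metric cone of every planar graph remains possible. It would also be interesting to know whether the bound extends to graphs of bounded genus. Our argument does not cover the non-homogeneous inequalities of the metric polytope, since they are shortest path conditions in a double cover of $G$, which need not be planar.
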